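# MEAN STEP-SIZE CONDITIONS FOR A HYBRID ITERATIVE METHOD FOR MULTIPLE-SETS SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous hybrid method of Cheng, Srivastava and Yuan for a consistent multiple-sets split feasibility problem. For fixed positive weights, the bound $2/\|A\|^2$ on each step is replaced by a bound on a weighted mean, together with a quadratic condition that is automatic for steps up to $4/\|A\|^2$. These conditions give strong convergence even though the underlying operator need not be quasi-nonexpansive. When all steps are at least $4/(3\|A\|^2)$, they are also necessary for convergence on all problems and for all vanishing, nonsummable viscosity parameters. Over all choices of the weights and of the other steps, the supremum of the admissible values of one step is exactly $(3+\sqrt5)/\|A\|^2$.

**Keywords.** Multiple-sets split feasibility problem; Viscosity approximation method; Step size; Forward-backward operator; Strong convergence.

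**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C25.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Given nonempty closed convex sets $C_i\subseteq H_1$ and $Q_i\subseteq H_2$, the multiple-sets split feasibility problem (MSSFP) of Censor et al. [1] asks for a point of

$$\Gamma=\{x\in H_1:\ x\in C_i,\ Ax\in Q_i,\ 1\le i\le N\}. \tag{1.1}$$

Many methods for it are built from the operators of Byrne's CQ algorithm [2],

$$S_i=P_{C_i}\big(I-\xi_iA^*(I-P_{Q_i})A\big).$$

We call $s_i=\xi_i\|A\|^2$ the normalized steps.

In 2019, Cheng, Srivastava and Yuan [3] combined these operators with the viscosity scheme of Marino and Xu [4]:

$$y_n=\sum_{i=1}^N\mu_{n,i}S_ix_n,\qquad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\eta B)y_n. \tag{1.2}$$

Their main result [3, Theorem 3.1] asserts strong convergence when every $s_i$ lies in $(0,2)$ and the weights have summable variation. The restriction on $s_i$ makes each $S_i$ nonexpansive. More general theorems on hybrid methods, such as those of Aoyama and Kimura [5] and Cegielski [6], also require nonexpansive or quasi-nonexpansive operators.

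Longer steps are possible by the calculus of conically averaged operators of Bartz, Dao and Phan [7] and Giselsson and Moursi [8]. It shows that $T=\sum_i\mu_iS_i$ is averaged if

$$\max_i s_i<4\quad\text{and}\quad \sum_{i=1}^N\mu_i\frac{4}{4-s_i}<2. \tag{1.3}$$

This is the largest region of fixed steps for $N$ general pairs that we know from the literature. The long steps of Bok and Altschuler [9] are of a different kind, since they vary in time and concern a single proximal gradient operator.

In this paper, we go beyond the range in which $T$ is quasi-nonexpansive. For positive weights $\mu_i$ with sum one and positive steps $s_i$, consider the conditions

$$\Phi:=\sum_{i=1}^N\mu_i\varphi(s_i)<2,\quad\text{where }\varphi(s)=\max\Big\{s,\,1+\frac s4\Big\}, \tag{A}$$

$$\sum_{i=1}^N\mu_i(4-s_i)t_i^2\ge0\quad\text{for all }t\in\mathbb R^N\text{ with }\sum_{i=1}^N\mu_it_i=0. \tag{B}$$

We say that (B) holds *strictly* if the inequality is strict for $t\ne0$. By the Cauchy–Schwarz inequality, (B) holds in exactly two cases: either all $s_i\le4$, or one $s_i$ exceeds $4$, all the others are below $4$, and $\sum_i\mu_i/(4-s_i)\le0$. Since $\varphi(s)\le4/(4-s)$ on $(0,4)$, with equality only at $s=2$, condition (1.3) implies (A) and strict (B).

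We prove that (A) and (B) give strong convergence of (1.2) with constant weights. If (B) is strict, it is enough that the weights converge to $\mu$. If all $s_i\ge4/3$, then (A) says that the *mean* step is below $2$, and the two conditions are necessary and sufficient for convergence on all data. For smaller steps, a gap remains between our necessary and sufficient conditions. They nevertheless determine the exact upper limit $3+\sqrt5$ of a single normalized step.

Two general tools come from control theory: the multipliers of Zames and Falb [10] and Willems and Brockett [11], and the homotopy argument of Megretski and Rantzer [12]. Lessard, Recht and Packard [13] applied such multipliers to optimization algorithms. Our contribution is the construction of multipliers that work on the whole region (A)–(B), and the resulting convergence and sharpness theorems.

Section 2 collects the auxiliary facts. Section 3 contains the main estimate, the convergence theorem and its converse.

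## 2. Preliminaries

Let $H$ be a real Hilbert space. For a proper lower semicontinuous convex function $h$ on $H$, the mapping $\operatorname{prox}_h=(I+\partial h)^{-1}$ is firmly nonexpansive. It equals $P_C$ when $h$ is the indicator function of $C$. We refer to [14] for these and other standard facts.

We write $\ell^2=\ell^2(\mathbb Z;H)$, with inner product $\langle\cdot,\cdot\rangle_2$ and norm $\|\cdot\|_2$. The shift $U$ is given by $(Ua)_n=a_{n+1}$. Mappings on $H$ act on sequences term by term.

**Lemma 2.1.** ([14, Theorem 18.15]) *If $g:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, then, for all $x,y\in H$,*

$$\frac1{2L}\|\nabla g(y)-\nabla g(x)\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\frac L2\|y-x\|^2 .$$

The next lemma is the multiplier inequality of [10, 11]. We include its short proof.

**Lemma 2.2.** *Let $g$ be convex with a $1$-Lipschitz gradient, and let $h$ be proper, lower semicontinuous and convex. Assume that both attain the minimum value $0$ at $0$. Let $a,b\in\ell^2$ satisfy one of the following:*

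*(i) $a=\nabla g(x)$ and $b=x-a$ for some $x\in\ell^2$;*

*(ii) $a_n\in\partial h(b_n)$ for all $n$.*

*If $\sum_m|c_m|<\infty$, $\sum_mc_m\ge0$ and $c_m\le0$ for $m\ne0$, then $\langle a,\sum_mc_mU^mb\rangle_2\ge0$.*

*Proof.* It suffices to show that $\langle a,b\rangle_2\ge0$ and $\langle a,U^mb\rangle_2\le\langle a,b\rangle_2$. The first inequality holds termwise, by Lemma 2.1 or by monotonicity of $\partial h$.

In case (i), the numbers $g(x_n)\in[0,\|x_n\|^2/2]$ are summable. Summing the lower bound of Lemma 2.1 over the pairs $(x_n,x_{n+m})$ gives

$$0\ge\langle a,U^mx-x\rangle_2+\tfrac12\|U^ma-a\|_2^2=\langle a,U^mb-b\rangle_2 .$$

In case (ii), the numbers $h(b_n)\in[0,\langle a_n,b_n\rangle]$ are summable, and we sum the inequalities $h(b_{n+m})\ge h(b_n)+\langle a_n,b_{n+m}-b_n\rangle$. □

**Lemma 2.3.** *Let $t_n\ge0$, $\alpha_n\in(0,1)$, $\sum_n\alpha_n=\infty$, $M\ge1$ and $\varepsilon>0$. If*

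$$t_b+\sum_{n=a}^{b-1}\alpha_nt_n\le Mt_a+\varepsilon\sum_{n=a}^{b-1}\alpha_n\qquad(b>a\ge n_0),$$

*then $\limsup_n t_n\le(2M+1)\varepsilon$.*

*Proof.* Since $\sum_n\alpha_n=\infty$, the hypothesis forces $t_n\le2\varepsilon$ for infinitely many $n$. For large $b$, let $a$ be the last such index below $b$. Then $\alpha_n(\varepsilon-t_n)\le0$ for $a<n<b$, so $t_b\le2M\varepsilon+\varepsilon\alpha_a$. □

## 3. Main results

Fix positive weights $\mu_i$ with sum one and positive numbers $s_i$. Put

$$j_i=\max\{s_i-1,\,1-s_i/2\},\qquad k_i=1/j_i .$$

The letter $M$ denotes a positive constant that may change from line to line.

Given vectors $x,r_i,w_i$ of a real inner product space, we use the notation

$$q_i=x-r_i,\qquad u_i=x-w_i,\qquad \nu_i=w_i-s_ir_i,\qquad z_i=w_i-\frac{s_i}2r_i,$$

$$w=\sum_i\mu_iw_i,\qquad p=\frac12\sum_i\mu_is_ir_i,\qquad z=\sum_i\mu_iz_i=w-p,$$

$$K=\|p\|^2+\frac14\sum_i\mu_is_i(4-s_i)\|r_i\|^2 .$$

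**Lemma 3.1.** *Assume (B). Then the following hold, with $M$ depending only on $\mu$ and $s$.*

*(i) $K\ge0$ and $\|\sum_i\mu_ir_i\|^2\le MK$. If (B) is strict, then $\|r_i\|^2\le MK$ for each $i$.*

*(ii) We have*

$$\langle w,x+2p\rangle=\|w\|^2+K+\sum_i\mu_i\big(\|z_i-z\|^2+s_i\langle r_i,q_i\rangle+\langle\nu_i,u_i\rangle\big). \tag{3.1}$$

*(iii) For each $i$,*

$$s_i\langle r_i,q_i\rangle+k_i\langle\nu_i,u_i\rangle\le\varphi(s_i)\|x\|^2-\langle w_i,x\rangle-k_i\Big\|z_i-\frac{1+j_i}2x\Big\|^2. \tag{3.2}$$

*(iv) If $\sum_i\mu_i\max\{s_i,1\}<2$, then $s_i<3+\sqrt5$ and $1/6<k_i\le3$ for each $i$.*

*Proof.* (i) For all vectors $r,t$,

$$\Big\|t-\frac s2r\Big\|^2+\frac{s(4-s)}4\|r\|^2=s\Big\|r-\frac t2\Big\|^2+\frac{4-s}4\|t\|^2 .$$

Take $t_i=s_ir_i/2-p$. Then $\sum_i\mu_it_i=0$ and

$$K=\sum_i\mu_is_i\Big\|r_i-\frac{t_i}2\Big\|^2+\frac14\sum_i\mu_i(4-s_i)\|t_i\|^2 .$$

The last sum is nonnegative by (B), applied to each coordinate in an orthonormal basis of the span of the $t_i$. If (B) is strict, this sum dominates a positive multiple of $\sum_i\|t_i\|^2$. Since $\sum_i\mu_ir_i=\sum_i\mu_i(r_i-t_i/2)$, the claims follow.

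(ii) Expansion gives

$$\langle w_i,x\rangle=s_i\langle r_i,q_i\rangle+\langle\nu_i,u_i\rangle+\|z_i\|^2+\frac{s_i(4-s_i)}4\|r_i\|^2. \tag{3.3}$$

Average over $i$ and use $\sum_i\mu_i\|z_i\|^2=\sum_i\mu_i\|z_i-z\|^2+\|w-p\|^2$.

(iii) Drop the index $i$. The right side of (3.2) minus the left side equals

$$s\Big(1-\frac{ks}4\Big)\|r\|^2-\frac s2(3-k)\langle r,x\rangle+\Big(\varphi(s)-\frac{(1+j)^2}{4j}\Big)\|x\|^2 .$$

This is $\frac{s(3s-4)}{4j}\|r-x\|^2$ if $s\ge4/3$, and $\frac{s(4-3s)}{4j}\|r-\frac x2\|^2$ if $s\le4/3$.

(iv) The hypothesis gives $\mu_i(s_i-1)<1$. The inequality $K\ge0$, with only $r_i$ nonzero, gives $s_i-4\le\mu_is_i$. If $s_i>1$, we obtain $(s_i-4)(s_i-1)<s_i$, so $s_i<3+\sqrt5$. Hence $1/3\le j_i<6$. □

It is convenient to work with general forward-backward operators. The next three lemmas use the following setting.

**(S)** Conditions (A) and (B) hold. Each $g_i:H\to\mathbb R$ is convex with a $1$-Lipschitz gradient, and each $h_i$ is proper, lower semicontinuous and convex. The set $\Omega$ of common minimizers of all these functions contains $0$, and $g_i(0)=h_i(0)=0$. We put

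$$S_i=\operatorname{prox}_{h_i}(I-s_i\nabla g_i),\qquad T=\sum_i\mu_iS_i .$$

For $x\in H$, we take $r_i=\nabla g_i(x)$ and $w_i=x-S_ix$ in the notation above. Then $w=x-Tx$, $u_i=S_ix$ and $\nu_i\in\partial h_i(u_i)$. All these vectors are Lipschitz functions of $x$ that vanish at $0$. Define

$$V(x)=\frac12\|x\|^2+\sum_i\mu_is_ig_i(x),\qquad D(x)=\langle x-Tx,\nabla V(x)\rangle .$$

Functions like $V$ are familiar from the continuous gradient projection method; see [15]. We have $\nabla V(x)=x+2p$ and $\langle x,\nabla V(x)\rangle\ge\|x\|^2$. By (A), $\nabla V$ is $3$-Lipschitz.

**Lemma 3.2.** *In the setting (S), the following hold.*

*(i) $\|w\|^2\le D(x)$ and $\max\{g_i(x),\|r_i\|^2\}\le M\|x\|\sqrt{D(x)}$.*

*(ii) If $x_l\rightharpoonup\hat x$ and $D(x_l)\to0$, then $\hat x\in\Omega$. In particular, $\operatorname{Fix}(T)=\Omega$.*

*(iii) If (B) is strict, then $\|w_i\|^2+|\langle w_i,\nabla V(x)\rangle|\le MD(x)$.*

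*Proof.* The left side of (3.1) is $D(x)$, and every term on its right side is nonnegative. Moreover, $\max\{g_i(x),\|r_i\|^2\}\le\langle r_i,x\rangle$, while $\sum_i\mu_i\langle r_i,x\rangle\le M\|x\|\sqrt K$ by Lemma 3.1(i). This proves (i).

Along the sequence in (ii), the quantities $g_i$, $r_i$, $w$ and $z_i-z$ tend to zero. Hence $z=w-p$, $w_i$ and $\nu_i$ tend to zero as well. Thus $u_i\rightharpoonup\hat x$ and $h_i(u_i)\le\langle\nu_i,u_i\rangle\to0$. Weak lower semicontinuity gives $g_i(\hat x)=h_i(\hat x)=0$. Constant sequences give $\operatorname{Fix}(T)\subseteq\Omega$, and the reverse inclusion is clear.

If (B) is strict, then $\|r_i\|^2\le MD(x)$. By (3.1), the same bound holds for $\|z_i\|^2$ and $\|w_i\|^2$. Now (iii) follows from (3.3). □

The following estimate takes the place of nonexpansiveness.

**Lemma 3.3.** *In the setting (S), there are $c_0,M_0>0$, depending only on $\mu$ and $s$, such that every $x\in\ell^2$ satisfies*

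$$c_0\sum_{n\in\mathbb Z}D(x_n)\le\langle d,\nabla V(x)\rangle_2+M_0\|d\|_2^2,\qquad\text{where } d_n=x_{n+1}-Tx_n. \tag{3.4}$$

*Proof.* We proceed in four steps.

Step 1. We introduce a second inner product on $\ell^2$.

Let $\chi_0=9$ and $\chi_m=-2^{2-|m|}$ for $m\ne0$, so that $\sum_m\chi_m=1$. The operator $X=\sum_m\chi_mU^m$ is self-adjoint, commutes with $U$, and satisfies $I\le X\le17I$. Put

$$[a,b]=\langle a,Xb\rangle_2,\qquad |a|^2=[a,a],\qquad \bar a=\frac{a+Ua}2,\qquad\Delta a=Ua-a .$$

Since $U$ is unitary for $[\cdot,\cdot]$, we have

$$\begin{gathered}
[\bar a,\Delta b]=-[\Delta a,\bar b],\qquad[\bar a,\Delta a]=0,\qquad[a,\Delta a]=-\tfrac12|\Delta a|^2,\\
[a,\bar a]=|\bar a|^2=|a|^2-\tfrac14|\Delta a|^2 .
\end{gathered} \tag{3.5}$$

Step 2. We show that the following two numbers are nonnegative:

$$I_i=[\bar r_i,\bar q_i]+\tfrac12[\Delta r_i,\Delta q_i]+[\bar r_i,\Delta q_i],\qquad J_i=[\bar\nu_i,\bar u_i]+\tfrac{k_i}2[\Delta\nu_i,\Delta u_i].$$

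We have $4I_i=\langle r_i,X(6I+U-3U^{-1})q_i\rangle_2$. The coefficient of $U^m$ in this operator is $6\chi_m+\chi_{m-1}-3\chi_{m+1}$, which equals

$$\tfrac12\chi_m\ \ (m\le-2),\qquad-40\ \ (m=-1),\qquad0\ \ (m=1),\qquad\tfrac{13}2\chi_m\ \ (m\ge2).$$

Similarly,

$$4J_i=\big\langle\nu_i,X\big((2+4k_i)I+(1-2k_i)(U+U^{-1})\big)u_i\big\rangle_2 .$$

Here the coefficient of $U^m$ is $4-24k_i$ for $|m|=1$ and $(\frac92-k_i)\chi_m$ for $|m|\ge2$. Both are negative by Lemma 3.1(iv). For each of the two operators, the sum of all coefficients is $4$. Lemma 2.2 gives $I_i\ge0$ and $J_i\ge0$.

Step 3. We estimate $v=\Delta x$.

Let $y=\nabla V(x)=x+2p$. Apply Lemma 3.1(i) and (ii) to $\bar x,\bar r_i,\bar w_i$ with the inner product $[\cdot,\cdot]$. This gives

$$\sum_i\mu_i\big(s_i[\bar r_i,\bar q_i]+[\bar\nu_i,\bar u_i]\big)\le[\bar w,\bar y]-|\bar w|^2. \tag{3.6}$$

By (3.5),

$$\sum_i\mu_is_i[\bar r_i,\Delta q_i]=2[\bar p,v]. \tag{3.7}$$

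Put $Y_i=\Delta z_i-v/2$. Since $|Uv|=|v|$ and $k_ij_i=1$,

$$k_i\Big|Y_i-\frac{j_i}2v\Big|^2+2[Y_i,\bar v]=k_i\Big|Y_i+\frac{j_i}2Uv\Big|^2\ge0 .$$

Therefore (3.2), applied to $v,\Delta r_i,\Delta w_i$, yields

$$\frac12\sum_i\mu_i\big(s_i[\Delta r_i,\Delta q_i]+k_i[\Delta\nu_i,\Delta u_i]\big)\le\frac\Phi2|v|^2-\frac12[\Delta w,v]+\Big[\Delta z-\frac v2,\bar v\Big]. \tag{3.8}$$

The left sides of (3.6)–(3.8) add up to $\sum_i\mu_i(s_iI_i+J_i)\ge0$. On the right sides, substitute $w=d-v$ and $z=d-v-p$. The terms containing $p$ but not $d$ cancel:

$$-2[\bar v,\bar p]+2[\bar p,v]-[\Delta p,\bar v]=[\bar p,\,-2\bar v+2v+\Delta v]=0 .$$

Since $\bar v=\Delta\bar x$, the identities (3.5) show that the terms containing neither $p$ nor $d$ add up to

$$-[\bar v,\bar x]-|\bar v|^2+\frac\Phi2|v|^2+\frac12[\Delta v,v]-[\Delta v,\bar v]-\frac12[v,\bar v]=-\Big(1-\frac\Phi2\Big)|v|^2 .$$

Consequently,

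$$\Big(1-\frac\Phi2\Big)|v|^2\le[\bar d,\bar y]-|\bar d|^2+2[\bar d,\bar v]-\frac12[\Delta d,v]+[\Delta d,\bar v].$$

Write $X(2I+U+U^{-1})/4=\sum_mb_mU^m$, so that $[\bar d,\bar y]=\langle d,\sum_mb_mU^my\rangle_2$. We have $\sum_mb_m=1$ and $\sum_m|m||b_m|<\infty$. Also $\|U^my-y\|_2\le3|m|\|v\|_2$. Hence

$$\Big(1-\frac\Phi2\Big)\|v\|_2^2\le\langle d,y\rangle_2+M\|d\|_2\|v\|_2 .$$

By (A) and Young's inequality,

$$\frac{2-\Phi}4\|v\|_2^2\le\langle d,y\rangle_2+M\|d\|_2^2. \tag{3.9}$$

Step 4. We derive (3.4).

Lemma 2.1 gives $V(x_{n+1})\le V(x_n)+\langle y_n,v_n\rangle+\frac32\|v_n\|^2$. The numbers $V(x_n)$ are summable, so $-\langle v,y\rangle_2\le\frac32\|v\|_2^2$. Thus

$$\sum_nD(x_n)=\langle d-v,y\rangle_2\le\langle d,y\rangle_2+\frac32\|v\|_2^2 .$$

Insert (3.9) and divide by $1+6/(2-\Phi)$. □

We now remove the assumption of square summability by the homotopy argument of [12].

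**Lemma 3.4.** *In the setting (S), there is $c>0$ such that any points $x_a,\dots,x_b\in H$ with $a<b$ satisfy*

$$c\|x_b\|^2+c\sum_{n=a}^{b-1}D(x_n)\le M_0\|x_a\|^2+\sum_{n=a}^{b-1}\big(\langle d_n,\nabla V(x_n)\rangle+M_0\|d_n\|^2\big), \tag{3.10}$$

*where $d_n=x_{n+1}-Tx_n$.*

*Proof.* Let $\kappa=\min\{1/2,1/(4M_0)\}$. We first show that every orbit of $T-\kappa I$ is square summable.

For $\theta\in[0,1]$, let $T_\theta$ be obtained from $T$ by replacing each $g_i$ with $\theta g_i$. Lemma 3.3 applies to $T_\theta$ with the same constants, and

$$\|T_\theta x-T_{\theta'}x\|\le2|\theta-\theta'|\,\|x\| .$$

Call $\theta$ *stable* if, for every square summable $(e_n)_{n\ge0}$, the solution of

$$x_0=0,\qquad x_{n+1}=T_\theta x_n-\kappa x_n+e_n \tag{3.11}$$

is square summable. For stable $\theta$, extend $x$ and $e$ by zero and use (3.4) with $d=e-\kappa x$:

$$0\le3\|e\|_2\|x\|_2-\kappa\|x\|_2^2+2M_0\|e\|_2^2+2M_0\kappa^2\|x\|_2^2 .$$

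Hence $\|x\|_2\le L\|e\|_2$, with $L$ independent of $\theta$.

The operator $T_0$ is firmly nonexpansive and fixes $0$, so $\|T_0x-\kappa x\|\le(1-\kappa)\|x\|$. Thus $0$ is stable.

Suppose that $\theta$ is stable and $|\theta'-\theta|\le1/(4L)$. Let $x$ solve (3.11) for $\theta'$. On $[0,m]$, it agrees with the solution for $\theta$ with input $(e+T_{\theta'}x-T_\theta x)\mathbf 1_{[0,m]}$. Therefore

$$\|x\mathbf 1_{[0,m]}\|_2\le L\|e\|_2+\tfrac12\|x\mathbf 1_{[0,m]}\|_2$$

for every $m$, and $\theta'$ is stable. After finitely many such steps we reach $\theta=1$. Inputs supported at $n=0$ now give the claim about orbits.

Extend $x_a,\dots,x_b$ by setting $x_n=0$ for $n<a$ and $x_{n+1}=Tx_n-\kappa x_n$ for $n\ge b$. The extended sequence lies in $\ell^2$. On the right side of (3.4), the index $a-1$ contributes $M_0\|x_a\|^2$, and each $n\ge b$ contributes at most $-\frac\kappa2\|x_n\|^2$. This proves (3.10) with $c=\min\{c_0,\kappa/2\}$. □

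**Theorem 3.1.** *Suppose that the solution set $\Gamma$ in (1.1) is nonempty. Let $f:H_1\to H_1$ be $\rho$-Lipschitzian with $\rho\ge0$. Let $B$ be a bounded linear operator on $H_1$ with $\langle Bx,x\rangle\ge\delta\|x\|^2$ for all $x$, and let $\eta,\gamma,\delta>0$. Let $\mu_i>0$ with $\sum_i\mu_i=1$. Assume that*

*(i) $\eta\delta>\gamma\rho$;*

*(ii) the numbers $s_i=\xi_i\|A\|^2>0$ satisfy (A) and (B);*

*(iii) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(iv) either $\mu_{n,i}=\mu_i$ for all $n$ and $i$, or (B) is strict, $\sum_i\mu_{n,i}=1$ and $\mu_{n,i}\to\mu_i$ for each $i$.*

*Then, for every $x_1\in H_1$, the sequence defined by (1.2) converges strongly to the unique $x^*\in\Gamma$ satisfying*

$$\langle(\eta B-\gamma f)x^*,x^*-x\rangle\le0,\qquad\forall x\in\Gamma. \tag{3.12}$$

*Proof.* The mapping $F=\eta B-\gamma f$ is Lipschitzian and strongly monotone with constant $\tau=\eta\delta-\gamma\rho$. Thus $P_\Gamma(I-tF)$ is a contraction for small $t>0$, and (3.12) has a unique solution $x^*$.

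Let $g_i(x)=d(Ax,Q_i)^2/(2\|A\|^2)$, and let $h_i$ be the indicator function of $C_i$. The corresponding forward-backward operators are the CQ operators $S_i$, and $\Omega=\Gamma$. The iteration reads

$$x_{n+1}=y_n-\alpha_nFx_n+\alpha_n\eta B(x_n-y_n).$$

This form is preserved when the variables and $F$ are translated. We may therefore assume that $x^*=0$. Then (S) holds, and $\langle F(0),x\rangle\ge0$ for $x\in\Omega$. Put

$$D_n=D(x_n),\qquad\lambda_n=-\langle F(0),\nabla V(x_n)\rangle .$$

Step 1. We show that, for some $n_0$ and all $b>a\ge n_0$,

$$c\|x_b\|^2+\sum_{n=a}^{b-1}\Big(\frac c2D_n+\frac\tau2\alpha_n\|x_n\|^2\Big)\le M_0\|x_a\|^2+\sum_{n=a}^{b-1}\alpha_n(\lambda_n+M\alpha_n). \tag{3.13}$$

Let $e_n=y_n-Tx_n=\sum_i(\mu_i-\mu_{n,i})(x_n-S_ix_n)$. By (iv) and Lemma 3.2, there are $\varepsilon_n\to0$ such that

$$\|e_n\|^2+|\langle e_n,\nabla V(x_n)\rangle|\le\varepsilon_nD_n,\qquad\|x_n-y_n\|\le M\sqrt{D_n}.$$

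Since $d_n=x_{n+1}-Tx_n=e_n-\alpha_nFx_n+\alpha_n\eta B(x_n-y_n)$, we obtain

$$\begin{aligned}
\langle d_n,\nabla V(x_n)\rangle+M_0\|d_n\|^2\le{}&-\alpha_n\langle Fx_n,\nabla V(x_n)\rangle+M\alpha_n\|x_n\|\sqrt{D_n}\\
&+M\alpha_n^2(1+\|x_n\|^2)+M(\varepsilon_n+\alpha_n^2)D_n .
\end{aligned}$$

Lemma 3.2(i) gives

$$\|\nabla V(x_n)-x_n\|\le M\|x_n\|^{1/2}D_n^{1/4}. \tag{3.14}$$

Together with the strong monotonicity and Lipschitz continuity of $F$, this implies

$$-\langle Fx_n,\nabla V(x_n)\rangle\le\lambda_n-\tau\|x_n\|^2+M\|x_n\|^{3/2}D_n^{1/4}.$$

By Young's inequality, there is $M'$ with

$$M\|x_n\|\sqrt{D_n}+M\|x_n\|^{3/2}D_n^{1/4}\le\frac\tau4\|x_n\|^2+M'D_n .$$

As $\alpha_n\to0$ and $\varepsilon_n\to0$, all large $n$ satisfy

$$\langle d_n,\nabla V(x_n)\rangle+M_0\|d_n\|^2\le\alpha_n\Big(\lambda_n+M\alpha_n-\frac\tau2\|x_n\|^2\Big)+\frac c2D_n .$$

Now (3.13) follows from Lemma 3.4.

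Step 2. We prove boundedness of the iterates.

We have $\lambda_n\le3\|F(0)\|\,\|x_n\|\le\frac\tau4\|x_n\|^2+M$. Insert this in (3.13), divide by $\min\{c,\tau/4\}$, and apply Lemma 2.3 with $t_n=\|x_n\|^2$.

Step 3. We show that for each $\varepsilon>0$ there is $M_\varepsilon$ with $\lambda_n\le\varepsilon+M_\varepsilon D_n$ for all $n$.

Otherwise there are indices $n_l$ with $\lambda_{n_l}>\varepsilon+lD_{n_l}$. By Step 2, $D_{n_l}\to0$, and we may assume that $x_{n_l}\rightharpoonup\hat x$. Lemma 3.2(ii) gives $\hat x\in\Omega$. By (3.14), $\lambda_{n_l}\to-\langle F(0),\hat x\rangle\le0$, which is a contradiction.

Step 4. We prove that $x_n\to0$.

Fix $\varepsilon>0$. For large $n$, we have $\alpha_nM_\varepsilon\le c/2$ and $M\alpha_n\le\varepsilon$. By (3.13), all sufficiently large $a$ and all $b>a$ satisfy

$$c\|x_b\|^2+\frac\tau2\sum_{n=a}^{b-1}\alpha_n\|x_n\|^2\le M_0\|x_a\|^2+2\varepsilon\sum_{n=a}^{b-1}\alpha_n .$$

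Lemma 2.3 yields $\limsup_n\|x_n\|^2\le M\varepsilon$, with $M$ independent of $\varepsilon$. Let $\varepsilon\to0$. □

**Remark 3.1.** Theorem 3.1 contains [3, Theorem 3.1] when the limiting weights are positive, and it needs no summable variation. Positivity of the limits is used in the proof in [3], although it is not stated there, and it cannot simply be omitted. Take $H_1=H_2=\mathbb R$, $A=B=I$, $\eta=\gamma=1$, $f\equiv1$, $C_1=\{0\}$, $C_2=Q_1=Q_2=\mathbb R$, $\mu_{n,1}=2^{-n}$ and $x_1=1$. Then $0\le1-x_{n+1}\le(1-\alpha_n)(1-x_n)+2^{-n}$, so $x_n\to1\notin\Gamma$.

We turn to the converse. Call $(\mu,s)$ *admissible* if (1.2), with $\mu_{n,i}=\mu_i$ and $\xi_i=s_i/\|A\|^2$, converges strongly to $x^*$ for every consistent MSSFP, every starting point, and all $f,B,\eta,\gamma,\{\alpha_n\}$ as in Theorem 3.1 that satisfy (i) and (iii).

**Theorem 3.2.** *Let $\mu_i>0$, $\sum_i\mu_i=1$ and $s_i>0$.*

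*(i) If $(\mu,s)$ is admissible, then (B) holds and $\sum_i\mu_i\max\{s_i,1\}<2$.*

*(ii) If all $s_i\ge4/3$, then $(\mu,s)$ is admissible if and only if $\sum_i\mu_is_i<2$ and (B) holds. This equivalence fails for $N=3$ if $4/3$ is replaced by any smaller positive number.*

*(iii) A positive number occurs as a normalized step of some admissible pair if and only if it is less than $3+\sqrt5$.*

*Proof.* In all examples, $A=B=I$, $\eta=\gamma=1$, and the sets are linear subspaces. Then $T$ is linear and $0\in\Gamma$. If $T$ has a real eigenvalue of modulus greater than one, take $f=0$ and start at an eigenvector. Then $x_{n+1}=(1-\alpha_n)Tx_n$ is unbounded, so $(\mu,s)$ is not admissible.

(i) First work in $\mathbb R$ with $Q_i=\{0\}$. Let $C_i=\mathbb R$ if $s_i\ge1$, and $C_i=\{0\}$ otherwise. Then $\Gamma=\{0\}$ and

$$T=\Big(1-\sum_i\mu_i\max\{s_i,1\}\Big)I .$$

This excludes a sum greater than $2$.

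If the sum equals $2$, then $T=-I$, and we use a parity example of the kind known for Halpern's iteration; compare [16]. Let $f\equiv1$, with $\alpha_n=1/(n+1)$ for odd $n$ and $\alpha_n=2^{-n}$ for even $n$. The numbers $a_n=|1-(-1)^nx_n|$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+2^{1-n}$. Thus $a_n\to0$, and $\{x_n\}$ diverges.

Next work in $\mathbb R^2$. Let $e=(1,0)$, and let $L_\psi$ be the line spanned by $(\cos\psi,\sin\psi)$. For $C_i=L_\psi$ and $Q_i=L_{\psi/2}$, direct computation gives

$$S_ie=\Big(\cos\psi+s_i\sin^2\frac\psi2\Big)(\cos\psi,\sin\psi). \tag{3.15}$$

Curves of this type also appear in the study of tight averagedness constants [17]. As $\psi\to0$,

$$S_ie=\Big(1-\frac{4-s_i}4\psi^2+O(\psi^4),\ \psi+O(\psi^3)\Big).$$

Given $t\in\mathbb R^N$ and small $\varepsilon>0$, we can therefore choose the angles so that the second coordinate of $S_ie$ is exactly $\varepsilon t_i$. Then

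$$Te=\Big(1-\frac{\varepsilon^2}4\sum_i\mu_i(4-s_i)t_i^2+O(\varepsilon^4),\ \ \varepsilon\sum_i\mu_it_i\Big). \tag{3.16}$$

If $t$ violates (B), then $e$ is an eigenvector with eigenvalue greater than one for small $\varepsilon$.

(ii) The equivalence follows from (i) and Theorem 3.1, because $\varphi(s)=s$ for $s\ge4/3$.

Now let $0<\sigma<4/3$. For the step $\sigma$, the first coordinate in (3.15) is $\frac\sigma2t+(1-\frac\sigma2)t^2$, where $t=\cos\psi$. At $t=-1$, it has the value $1-\sigma$ and the negative derivative $\frac32\sigma-2$. So, for some $\psi$, it equals $1-\sigma'$ with $\sigma'>\sigma$.

Take steps $(\sigma,\sigma,3)$, angles $(\psi,-\psi,\pi)$ and weights $(m/2,m/2,1-m)$. Then (B) holds and

$$Te=\big(1-m\sigma'-3(1-m)\big)e .$$

If $m$ is slightly larger than $1/(3-\sigma)$, the mean step is below $2$, but this eigenvalue is below $-1$.

(iii) The upper bound follows from (i) and Lemma 3.1(iv). Conversely, let $0<s_1<3+\sqrt5$. There is $\mu_1\in(0,1)$ with $\mu_1(s_1-1)<1$ and $s_1-4<\mu_1s_1$. Take $N=2$ and $\mu_2=1-\mu_1$. Then $\mu_1\varphi(s_1)+\mu_2<2$, so (A) holds for small $s_2>0$. Condition (B) reads $\mu_2(4-s_1)+\mu_1(4-s_2)\ge0$, which also holds for small $s_2$. Theorem 3.1 shows that $(\mu,s)$ is admissible. □

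**Remark 3.2.** The pair $\mu=(4/5,1/5)$, $s=(3/2,7/2)$ is admissible, since its mean step is $1.9$. With $t=(1,5)$, formula (3.16) gives $\|Te\|^2=1+0.99\varepsilon^2+O(\varepsilon^4)$, while $T0=0$. Thus $T$ need not be quasi-nonexpansive under the hypotheses of Theorem 3.1. When some step is below $4/3$, we have not determined the admissible region completely: such a step enters the sufficient condition as $1+s_i/4$ and the necessary condition as $\max\{s_i,1\}$.

Finally, for constant weights, consistency can be replaced by the existence of a fixed point.

**Corollary 3.1.** *Assume (A) and (B). Let each $g_i:H\to\mathbb R$ be convex with a $1$-Lipschitz gradient, and let each $h_i$ be proper, lower semicontinuous and convex. Put $S_i=\operatorname{prox}_{h_i}(I-s_i\nabla g_i)$, and suppose that $T=\sum_i\mu_iS_i$ has a fixed point. Then $\operatorname{Fix}(T)$ is closed and convex, and the following hold.*

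*(i) With $\mu_{n,i}=\mu_i$ and $f,B,\eta,\gamma,\{\alpha_n\}$ as in Theorem 3.1, the iteration (1.2) converges strongly to the solution of (3.12) with $\operatorname{Fix}(T)$ in place of $\Gamma$.*

*(ii) Every orbit $x_{n+1}=Tx_n$ converges weakly to a fixed point of $T$, and $\sum_n\|x_{n+1}-x_n\|^2<\infty$.*

*Proof.* Fix $x^\circ\in\operatorname{Fix}(T)$. Put $r_i^\circ=\nabla g_i(x^\circ)$, $w_i^\circ=x^\circ-S_ix^\circ$ and $\nu_i^\circ=w_i^\circ-s_ir_i^\circ\in\partial h_i(S_ix^\circ)$. Replace $g_i$ and $h_i$ by

$$g_i-\langle r_i^\circ,\cdot\rangle\qquad\text{and}\qquad h_i(\cdot-w_i^\circ)-\langle\nu_i^\circ,\cdot\rangle .$$

This changes $S_i$ into $S_i+w_i^\circ$. It leaves $T$ unchanged, because $\sum_i\mu_iw_i^\circ=0$. The new functions have the common minimizer $x^\circ$. After a translation and the addition of constants, (S) holds. By Lemma 3.2(ii), $\operatorname{Fix}(T)$ equals the closed convex set $\Omega$. The proof of Theorem 3.1 now applies unchanged and gives (i).

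For (ii), place the origin at any point of $\Omega$. Lemma 3.4 with $d_n=0$ shows that $\{x_n\}$ is bounded and $\sum_nD(x_n)<\infty$. By Lemma 3.2, the displacements are square summable, $g_i(x_n)\to0$, and all weak cluster points lie in $\Omega$. Lemma 2.1 gives

$$V(x_{n+1})\le V(x_n)-D(x_n)+\tfrac32\|x_{n+1}-x_n\|^2\le V(x_n)+\tfrac12D(x_n).$$

Hence $V(x_n)$ converges, and so does $\|x_n\|$. Since the origin was an arbitrary point of $\Omega$, Opial's lemma gives weak convergence. □
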